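\documentclass[onecolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Pf}{Pf}

\begin{document}

\title{Information Inequalities Separate Jordan Algebras\\ from Hilbert Spaces at Five States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Holevo information of $k$ states, as a function of their probabilities, obeys linear inequalities such as concavity. We determine when the inequalities that hold for density matrices remain valid on all finite dimensional formally real Jordan algebras. For $k\le4$ they always do, because four states on such an algebra can be replaced by four density matrices without changing the Holevo information. For $k=5$ they do not. We give five states on the Albert algebra that violate an inequality valid on every Hilbert space and every von Neumann algebra. The states are explicit, while the inequality is obtained by a separation argument. We also prove that one of these Jordan algebras satisfies all the inequalities of another if and only if it is isomorphic to a subalgebra of it, so the inequalities determine the algebra. As a by-product, six is the least number of variables of a hyperbolic cubic that has no power with a definite determinantal representation.
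\end{abstract}

\section{Introduction}

Quantum theory is formulated on Hilbert spaces, but entropy only requires a spectral decomposition, and this is available in every formally real Jordan algebra. Harremo\"es \cite{Har} proposed these algebras as the proper setting for quantum information and began to compare the two theories result by result. For the exceptional Albert algebra he proved concavity of entropy by a separate calculation, and he obtained monotonicity of divergence only for the special algebras. Further results, including Stein's lemma, have since been carried over \cite{SAH}. Behind these comparisons lies one question. Is there any law of entropy that Hilbert spaces obey and Jordan algebras do not? The usual reason for discarding the Albert algebra is its lack of composites with non-classical systems \cite{BGW}, and this says nothing about a single system.

We answer the question for linear inequalities between the Holevo informations of mixtures of a fixed list of states. All Jordan algebras below are finite dimensional and formally real. Every such inequality in at most four states passes from density matrices to all Jordan algebras (Theorem \ref{thm:four}). Some inequality in five states does not (Theorem \ref{thm:five}). With no restriction on the number of states, the inequalities order the Jordan algebras exactly as inclusion does (Theorem \ref{thm:compare}).

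The corresponding comparison of classical and quantum information is known. Beigi and Gohari \cite{BG} showed that quantum ensembles violate some classical inequalities of this type. For two states there is no difference, by the results of Frenkel \cite{Fre} and Hein\"avaara \cite{Hei}. On the Jordan side the Shirshov--Cohn theorem settles the case of two states, but three elements already generate the Albert algebra \cite{McC}, so our result on four states does not come from an embedding of algebras. Effros and St\o rmer \cite{ES} showed that the Albert algebra is not the range of a positive unital projection on a $C^*$-algebra. Amini and Br\"and\'en \cite{AB} used ranks of sums in the Albert algebra to represent the non-Desargues matroid. This configuration of ten points is the closest precursor of our five states that we know.

\section{Information on state spaces}

\subsection{States and their norms}

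An element $x$ of a Jordan algebra has real eigenvalues $\lambda_i$, see \cite{FK}. Its trace is $\sum\lambda_i$ and its \emph{norm} is $\|x\|=\sum|\lambda_i|$. The \emph{states} are the positive elements of trace 1, and their entropy is $H(x)=-\sum\lambda_i\ln\lambda_i$. We write $H_n(\mathbb F)$ for the Hermitian $n\times n$ matrices over $\mathbb F$, so the Albert algebra is $H_3(\mathbb O)$. Every Jordan algebra is a direct sum of copies of $H_3(\mathbb O)$ and a subalgebra of some $H_n(\mathbb C)$.

We also consider normal states on a von Neumann algebra $\mathcal M$. They are the positive elements of trace 1 in the Haagerup space $L^1(\mathcal M)$, and $\|\cdot\|$ denotes the norm of this space. Products, square roots, supports and polar decompositions in the spaces $L^p(\mathcal M)$ follow the same rules as for matrices \cite{Terp}. For the algebra of all bounded operators on a Hilbert space, $L^1$ is the trace class.

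By a \emph{state space} we mean one of these two kinds. In both, a Hermitian element is $x=x_+-x_-$, and it is positive if and only if $\|x\|=\tr x$. For positive $x$ and $y$ we write $x\perp y$ if their supports are orthogonal.

\begin{lem}\label{lem:orth}
If $x,y$ are Hermitian and $\|x+y\|=\|x\|+\|y\|$, then $x_+\perp y_-$ and $x_-\perp y_+$. In particular, positive elements $x,y$ with $\|x-y\|=\tr x+\tr y$ are orthogonal.
\end{lem}
\begin{IEEEproof}
Let $e$ be the support of $(x+y)_+$, and let $\langle\cdot,\cdot\rangle$ be the trace pairing. Then $\|x+y\|=\langle2e-1,x+y\rangle$. We have
\[
\|x\|-\langle2e-1,x\rangle=2\langle1-e,x_+\rangle+2\langle e,x_-\rangle,
\]
and the same holds for $y$. The four terms on the right are non-negative with sum zero. Hence $x_+,y_+$ are supported in $e$ and $x_-,y_-$ in $1-e$.
\end{IEEEproof}

\subsection{Information inequalities}

Let $\rho_1,\dots,\rho_k$ be states. For $v\in\mathbb R^k$ put $\rho_v=\sum v_i\rho_i$. The \emph{Holevo information} at a probability vector $p$ is
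\[
\chi(p)=H(\rho_p)-\sum_ip_iH(\rho_i)=\sum_ip_iD(\rho_i\|\rho_p).
\]
It is the least average regret that can be achieved when the state is $\rho_i$ with probability $p_i$. On a von Neumann algebra we use the last expression with Araki's relative entropy. In all cases $0\le\chi(p)\le\ln k$, and the Bregman identity (Donald's identity \cite{OP}) gives
\begin{equation}\label{eq:chain}
\chi(tp+(1-t)q)-t\chi(p)-(1-t)\chi(q)=\chi_t(\rho_p,\rho_q).
\end{equation}
Here $\chi_t(\rho,\sigma)$ is the Holevo information of two states with probabilities $t$ and $1-t$.

\begin{defn}
An \emph{information inequality in $k$ states} is an inequality
\begin{equation}\label{eq:ineq}
\sum_{j=1}^mc_j\chi(p_j)\ge c_0
\end{equation}
with real constants $c_j$ and probability vectors $p_j\in\mathbb R^k$. It is \emph{valid} on a state space if it holds for all $k$-tuples of states. The \emph{profile} of a $k$-tuple is the function $N(v)=\|\rho_v\|$ on $\mathbb R^k$.
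\end{defn}

Subalgebras are not required to contain the unit.

\begin{prop}\label{prop:sub}
Let $\mathcal A$ be a subalgebra of a Jordan algebra $\mathcal B$. Every tuple of states on $\mathcal A$ has the same functions $N$ and $\chi$ as some tuple of states on $\mathcal B$.
\end{prop}
\begin{IEEEproof}
On a simple summand $\mathcal A_i$ of $\mathcal A$, the trace of $\mathcal B$ is a multiple $m_i$ of the trace of $\mathcal A_i$, because an associative bilinear form on a simple algebra is unique up to a factor \cite[Ch.~III]{FK}. Map $x=\sum x_i$ to $\sum x_i/m_i$. An eigenvalue $\lambda$ of $x_i$ is replaced by $m_i$ copies of $\lambda/m_i$. This preserves positivity, trace and norm. The entropy changes by the linear function $\sum\ln(m_i)\tr x_i$, which cancels in $\chi$.
\end{IEEEproof}

\section{Four states}

\subsection{Quaternionic determinants}

A real cubic form $P$ is \emph{hyperbolic} with respect to $e$ if $P(e)>0$ and $t\mapsto P(z+te)$ has only real roots for every real $z$. Hyperbolic cubics in three variables are determinants of real symmetric $3\times3$ pencils \cite{HV}, and in four variables complex Hermitian pencils suffice \cite{BK}. We need the next case, for which we know no reference. The continuity method used below is that of Helton and Vinnikov \cite{HV} and Nuij \cite{Nuij}.

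We use the following classical facts. The complexification of $H_3(\mathbb H)$ is the space of skew $6\times6$ matrices, and the Jordan determinant becomes the Pfaffian $\Pf$. The 15 partial derivatives of $\Pf$ are the Pl\"ucker quadrics. They generate the ideal of the Grassmannian $G=G(2,6)\subset\mathbb P^{14}$, which has dimension 8. The homogeneous coordinate ring $R$ of $G$ is Gorenstein \cite{Hoch}, and its Hilbert series is $(1+6s+6s^2+s^3)/(1-s)^9$. We call a cubic \emph{smooth} if it has no complex projective singular point.

\begin{lem}\label{lem:subm}
Let $A$ be a linear map from $\mathbb C^5$ to the skew $6\times6$ matrices. If $\Pf\circ A$ is smooth, then the derivative of the map $A\mapsto\Pf\circ A$ at $A$ is onto the space of cubic forms.
\end{lem}
\begin{IEEEproof}
The image of the derivative is the degree 3 part of the ideal generated by the Pl\"ucker quadrics composed with $A$. A common zero of these would be a singular point of $\Pf\circ A$. Hence $A$ is injective and its image is a $\mathbb P^4$ disjoint from $G$.

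The join of this $\mathbb P^4$ with $G$ has dimension at most 13. Adding a point outside the join gives a $\mathbb P^5$ that is still disjoint from $G$. Its nine linear equations form a system of parameters of $R$, and hence a regular sequence. The quotient $\bar R$ is therefore an Artinian Gorenstein ring with Hilbert function $1,6,6,1$, so the multiplication $\bar R_1\times\bar R_2\to\bar R_3$ is a perfect pairing. The equation $\ell$ of $\mathbb P^4$ in $\mathbb P^5$ is a non-zero element of $\bar R_1$. Thus $\ell\bar R_2=\bar R_3$ and $\bar R/(\ell)$ vanishes in degree 3, as claimed.
\end{IEEEproof}

\begin{thm}\label{thm:quat}
Let $P(z_0,\dots,z_4)$ be a cubic form that is hyperbolic with respect to $e=(1,0,0,0,0)$, with $P(e)=1$. Then there exist $A_1,\dots,A_4\in H_3(\mathbb H)$ such that
\[
P(z)=\det(z_0\cdot1+z_1A_1+\dots+z_4A_4).
\]
\end{thm}
\begin{IEEEproof}
Let $\mathcal D$ be the set of cubics $P(z)=\det(\sum_{i=0}^4z_iA_i)$ with $A_i\in H_3(\mathbb H)$ and $A_0$ positive definite. By a congruence we may assume that $A_0=P(e)^{1/3}\cdot1$. The eigenvalues of the other $A_i$ are then locally bounded in terms of $P$. Hence $\mathcal D$ is closed in the set of cubics with $P(e)>0$, and it suffices to show that $\mathcal D$ contains a dense set of hyperbolic cubics.

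Let $\mathcal U$ consist of the hyperbolic cubics for which the three roots are distinct whenever $z\notin\mathbb Re$. Write $z=(z_0,z')$. Up to a positive factor and a substitution $z_0\mapsto z_0+\ell(z')$, a cubic with $P(e)>0$ has the form
\[
z_0^3-Q(z')z_0-C(z').
\]
It is hyperbolic when $27C^2\le4Q^3$, and it lies in $\mathcal U$ when this inequality is strict for $z'\ne0$. Thus $\mathcal U$ is open. Adding $\epsilon|z'|^2$ to $Q$ shows that it is dense among the hyperbolic cubics. Shrinking $\ell$ and $C$ to zero shows that it is connected.

Let $\mathcal U^\circ$ be the set of smooth members of $\mathcal U$. A member of $\mathcal U$ has no real singular point, since such a point would give a double root. Being singular at two distinct points $z$ and $\bar z$ imposes ten independent linear conditions on a cubic, as one sees by taking the points as coordinate vectors. The point $z\in\mathbb P^4$ depends on eight real parameters. Hence $\mathcal U\setminus\mathcal U^\circ$ is a semialgebraic set of codimension at least 2, and $\mathcal U^\circ$ is open, connected and dense in $\mathcal U$.

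The set $\mathcal D\cap\mathcal U^\circ$ is closed in $\mathcal U^\circ$. It is open by Lemma \ref{lem:subm}, because a real linear map is onto if its complexification is. To see that it is non-empty, note that the singular locus $G$ of the Pfaffian has codimension 6 in $\mathbb P^{14}$. By Bertini's theorem a generic $A$ gives a smooth cubic, and the real tuples with $A_0$ positive definite are Zariski dense. A smooth member of $\mathcal D$ lies in $\mathcal U$, since a double root would give a matrix of rank at most 1 and hence a singular point. We conclude that $\mathcal U^\circ\subseteq\mathcal D$.
\end{IEEEproof}

\subsection{Simulation by density matrices}

\begin{thm}\label{thm:four}
Let $k\le4$. Any $k$ states on a Jordan algebra have the same functions $N$ and $\chi$ as some $k$ complex density matrices. Hence every information inequality in at most four states that is valid for density matrices of all sizes is valid on every Jordan algebra.
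\end{thm}
\begin{IEEEproof}
We may assume $k=4$. Let $x_1,\dots,x_4$ be the components of the states in an Albert summand. The cubic $\det(z_0\cdot1+\sum z_ix_i)$ is hyperbolic. By Theorem \ref{thm:quat} there are $A_i\in H_3(\mathbb H)$ such that $\sum v_ix_i$ and $\sum v_iA_i$ have the same eigenvalues for every $v\in\mathbb R^4$. Making this replacement in each Albert summand gives four states on a subalgebra of some $H_n(\mathbb C)$, with the same $N$ and $\chi$. Now apply Proposition \ref{prop:sub}.
\end{IEEEproof}

\begin{example}
Joint convexity of information divergence concerns mixtures of four states, and $D(\rho\|\sigma)=\lim_{t\to0}\chi_t(\rho,\sigma)/t$. It therefore passes from density matrices to all Jordan algebras with no calculation involving octonions.
\end{example}

\section{Entropy and distinguishability}

The profile records the optimal error probabilities of all tests between two mixtures. We show that it can be recovered from the Holevo information. The tool is Frenkel's formula \cite{Fre}, in the form \cite{HT}
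\begin{equation}\label{eq:frenkel}
D(\rho\|\sigma)=\int_1^\infty\left(\frac{\tr(\rho-\gamma\sigma)_+}{\gamma}+\frac{\tr(\sigma-\gamma\rho)_+}{\gamma^2}\right)d\gamma .
\end{equation}
It holds for normal states on any von Neumann algebra \cite{CFLS,KSLC}. Since $2\tr x_+=\|x\|+\tr x$, it shows that $\chi_t(\rho,\sigma)$ depends only on the profile of the pair $(\rho,\sigma)$. By Theorem \ref{thm:four} this conclusion extends to Jordan algebras.

\begin{lem}\label{lem:bridge}
For $v\in\mathbb Q^k$ and $\epsilon>0$ there is a finite expression $L=c_0+\sum c_j\chi(p_j)$, with rational $c_j$ and $p_j$, such that $|N(v)-L|\le\epsilon$ for every $k$-tuple on every state space.
\end{lem}
\begin{IEEEproof}
Write $\rho_v=a\rho-b\sigma$, where $a,b\ge0$ and $\rho,\sigma$ are rational mixtures of the $\rho_i$. The function $\psi(u)=\|(1-u)\rho-u\sigma\|$ is convex. It equals $1-2u$ for $u\le0$ and $2u-1$ for $u\ge1$. Hence $\mu=\psi''/2$ is a positive measure of mass 2 on $[0,1]$. The difference $\psi(u)-\int|s-u|\,d\mu(s)$ is affine in $u$. Comparing its values for $u\le0$ and $u\ge1$ shows that it vanishes and that $\int s\,d\mu=1$.

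Thus the probability measures $s\,d\mu$ and $(1-s)\,d\mu$ have the same profile as $\rho$ and $\sigma$. By (\ref{eq:frenkel}) they also have the same Holevo information. With $\eta(s)=-s\ln s$ we get
\[
N(v)=\int|as-b(1-s)|\,d\mu,\qquad\chi_t(\rho,\sigma)=\int g_t\,d\mu,
\]
where
\[
g_t(s)=\eta\bigl(ts+(1-t)(1-s)\bigr)-t\eta(s)-(1-t)\eta(1-s).
\]
The map $t\mapsto g_t\in C[0,1]$ is smooth near $t=1/2$. For $n\ge2$ its $n$th derivative at $1/2$ is a non-zero multiple of $(2s-1)^n$. Hence $1$, $s$ and the functions $g_t$ with $t$ rational span a dense subspace of $C[0,1]$. Approximate $|as-b(1-s)|$ within $\epsilon/2$ by a rational combination of them, integrate against $\mu$, and use (\ref{eq:chain}). The coefficients do not depend on the states.
\end{IEEEproof}

We give profiles the topology of pointwise convergence on $\mathbb Q^k$.

\begin{prop}\label{prop:sep}
Suppose that the profile of a $k$-tuple of states is not in the closed convex hull of the profiles from some class of state spaces. Then the tuple violates an information inequality, with rational data, that is valid on every member of the class.
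\end{prop}
\begin{IEEEproof}
By the Hahn--Banach theorem some finite sum $\sum b_jN(v_j)$ is at least $b_0$ on the class and less than $b_0$ for the given tuple. Profiles are uniformly bounded at each $v_j$, so we may take the $b_j$ rational. Replace each $N(v_j)$ by the expression from Lemma \ref{lem:bridge}, with total error less than a third of the gap, and choose a rational constant in the middle third of the gap.
\end{IEEEproof}

\section{Five states}

\subsection{An octonionic ensemble}

Write $\mathbb O=\mathbb H\oplus\mathbb H\ell$ with the product
\[
(x+y\ell)(x'+y'\ell)=(xx'-\bar y'y)+(y'x+y\bar x')\ell .
\]
Let $e_1,e_2,e_3$ be the imaginary quaternion units and let $\theta_r=2\pi r/3$. For each cyclic permutation $(q,r,s)$ of $(1,2,3)$ put
\[
a_r=e_r,\qquad b_r=e_r\cos\theta_r+e_r\ell\sin\theta_r,\qquad c_q=\frac{a_rb_s+a_sb_r}{\sqrt3}.
\]
Direct multiplication gives
\[
a_rb_r=-\cos\theta_r-\ell\sin\theta_r,\qquad
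\sqrt3\,c_q=e_q(\cos\theta_s-\cos\theta_r)-e_q\ell(\sin\theta_s-\sin\theta_r).
\]
Hence each of the triples $(a_r)$, $(b_r)$, $(c_r)$ is orthonormal, and every $a_rb_r$ is orthogonal to every $c_q$. For $u\in\mathbb R^3$ put $a(u)=\sum u_ra_r$, define $b(u)$ and $c(u)$ in the same way, and let
\[
Y(u)=\begin{pmatrix}0&a(u)&c(u)\\ \overline{a(u)}&0&b(u)\\ \overline{c(u)}&\overline{b(u)}&0\end{pmatrix}.
\]
The three entries have modulus $|u|$, and $\langle a(u)b(u),c(u)\rangle=3\sqrt3\,u_1u_2u_3$. A matrix in $H_3(\mathbb O)$ with diagonal $d$ and entries $a,b,c$ in these positions has determinant
\begin{equation}\label{eq:det}
d_1d_2d_3-d_1|b|^2-d_2|c|^2-d_3|a|^2+2\langle ab,c\rangle .
\end{equation}
Therefore
\begin{equation}\label{eq:cubic}
\det(\diag(d)+Y(u))=d_1d_2d_3-(d_1+d_2+d_3)|u|^2+6\sqrt3\,u_1u_2u_3 .
\end{equation}

Let $S=\diag(w_1,w_2,w_3)=\diag(1,3,2)/6$ and $\Lambda=\diag(\lambda_1,\lambda_2,\lambda_3)=\diag(1,0,-1)$. The matrix $S^{1/2}XS^{1/2}$ is obtained by multiplying the entry $X_{ik}$ by $\sqrt{w_iw_k}$. Let $u^1,\dots,u^4$ be the vectors $(\pm1,\pm1,\pm1)/\sqrt3$ with an even number of minus signs. They span $\mathbb R^3$ and have sum zero. Our five states are
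\begin{equation}\label{eq:states}
\omega_j=S^{1/2}\bigl(1+Y(u^j)\bigr)S^{1/2}\quad(j=1,\dots,4),\qquad
\omega_5=\tfrac65S(1+\Lambda)=\tfrac15\diag(2,3,0).
\end{equation}

Let $f_1,f_2,f_3$ be the standard basis of $\mathbb R^3$, and put
\[
Y_{\mathbb R}=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix},\qquad
Y_{\mathbb C}=\begin{pmatrix}0&1&\mathrm i\\1&0&1\\-\mathrm i&1&0\end{pmatrix}.
\]
By (\ref{eq:det}), the eigenvalues of $S^{1/2}(\diag(d)+Y(u))S^{1/2}$ do not change if $Y(u^j)$ is replaced by $Y_{\mathbb R}$, or if $Y(tf_r)$ is replaced by $tY_{\mathbb C}$. In particular $\omega_1,\dots,\omega_4$ are pure states.

The span of the five states contains $S$, $S\Lambda$ and all the elements
\[
x(\gamma,u)=S^{1/2}\bigl(\gamma\cdot1+\Lambda+Y(u)\bigr)S^{1/2}.
\]
The diagonal of $x(\gamma,u)$ is
\begin{equation}\label{eq:delta}
(\delta_1,\delta_2,\delta_3)=(\gamma+1,\;3\gamma,\;2\gamma-2)/6 .
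\end{equation}
The weights $S$ are chosen so that the span does not contain the unit. If it did, Theorem \ref{thm:quat} would provide a quaternionic model.

\subsection{Rigidity}

\begin{thm}\label{thm:rigid}
No five normal states on a von Neumann algebra have the same profile as $\omega_1,\dots,\omega_5$.
\end{thm}
\begin{IEEEproof}
Suppose that such states exist on $\mathcal M$. They define a linear isometry $\Psi$ from the span of the $\omega_j$ into the Hermitian part of $L^1(\mathcal M)$. It preserves the trace and therefore positivity. Put
\[
\sigma=\Psi(S),\qquad\xi=\Psi(S\Lambda),\qquad y(u)=\Psi\bigl(S^{1/2}Y(u)S^{1/2}\bigr).
\]
Each $\omega_j$ is dominated by a multiple of $S$. Cutting down to the support of $\sigma$, we may assume that $\sigma$ is faithful.

\emph{Step 1: three blocks.} The numbers $\lambda_i$ and $\lambda_i-1$ never have opposite signs, so $\|\xi+(\xi-\sigma)\|=\|\xi\|+\|\xi-\sigma\|$. Since $\xi-\sigma\le0$, Lemma \ref{lem:orth} gives $\xi_+\perp\sigma-\xi$. In the same way $\xi_-\perp\sigma+\xi$. Let $E_1$ and $E_3$ be the supports of $\xi_+$ and $\xi_-$, and put $E_2=1-E_1-E_3$. Then $E_1\sigma=\xi_+$ and $E_3\sigma=\xi_-$. With $\sigma_i=E_i\sigma E_i$ it follows that
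\[
\sigma=\sigma_1+\sigma_2+\sigma_3,\qquad\xi=\sigma_1-\sigma_3 .
\]
The values of $\tr\xi$ and $\|\xi\|$ give $\tr\sigma_i=w_i$.

\emph{Step 2: the diagonal blocks of $y(u)$ vanish.} Take $\gamma=-\lambda_i$ and put $\zeta=\gamma\sigma+\xi$, so that $E_i\zeta=0$. Pinching by $E_i$ and $1-E_i$ does not increase the norm. Together with the triangle inequality this gives
\[
\|\zeta+ty(u)\|+\|\zeta-ty(u)\|\ge2\|\zeta\|+2|t|\,\|E_iy(u)E_i\| .
\]
The left side equals $\|x(\gamma,tu)\|+\|x(\gamma,-tu)\|$. For $\gamma\in\{-1,0,1\}$ the three numbers (\ref{eq:delta}) are distinct. By (\ref{eq:det}) the characteristic polynomial of $x(\gamma,tu)$ differs from that of $x(\gamma,0)$ by $O(t^2)$, and so do its roots. The left side is therefore $2\|\zeta\|+O(t^2)$, and $E_iy(u)E_i=0$.

\emph{Step 3: matrix units.} This step is an instance of the principle that equality in a data processing inequality implies sufficiency \cite{Petz}, and we prove it directly. Fix $j\le4$ and let $\omega=\Psi(\omega_j)=\sigma+y(u^j)$. Put $h_i=\sigma_i/w_i$ and
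\[
V_i=\omega^{1/2}E_i/\sqrt{w_i}\in L^2(\mathcal M).
\]
By Step 2 we have $V_i^*V_i=h_i$. Moreover $V_iV_k^*=0$ for $i\ne k$. Hence
\[
\Phi(X)=\sum_{i,k}X_{ik}V_i^*V_k
\]
is a positive trace preserving map on $H_3(\mathbb R)$. It sends $X=S^{1/2}Y_{\mathbb R}S^{1/2}$ to $\omega-\sigma$, and $\|\omega-\sigma\|=\|\omega_j-S\|=\|X\|$. By Lemma \ref{lem:orth}, $\Phi(X_+)\perp\Phi(X_-)$.

The matrix $X$ is congruent to $Y_{\mathbb R}$, so it has one positive and two negative eigenvalues. By the Perron--Frobenius theorem the positive eigenvalue has an eigenvector $\alpha$ with strictly positive coordinates. If $\beta\in\mathbb R^3$ is orthogonal to $\alpha$, then $\beta\beta^T$ is dominated by a multiple of $X_-$. Thus $\Phi(\alpha\alpha^T)\perp\Phi(\beta\beta^T)$, which means that
\[
0=\Bigl(\sum_i\alpha_iV_i\Bigr)\Bigl(\sum_k\beta_kV_k\Bigr)^*=\sum_i\alpha_i\beta_iV_iV_i^* .
\]
The vectors $(\alpha_i\beta_i)_i$ fill the plane of vectors with coordinate sum zero. Hence $V_iV_i^*$ does not depend on $i$. Since $\sum w_iV_iV_i^*=\omega$, it equals $\omega$.

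The polar decomposition is therefore $V_i=U_ih_i^{1/2}=\omega^{1/2}U_i$, where $U_i^*U_i=E_i$ and $U_iU_i^*$ is the support of $\omega$. The elements $K^j_{ik}=U_i^*U_k$ are matrix units with $K^j_{ii}=E_i$, and
\[
V_i^*V_k=U_i^*\omega U_k=K^j_{ik}h_k=h_iK^j_{ik}.
\]
With $h=h_1+h_2+h_3$, we conclude that $K^j_{ik}$ commutes with $h$ and that
\begin{equation}\label{eq:units}
y(u^j)=\sum_{i\ne k}\sqrt{w_iw_k}\,K^j_{ik}h .
\end{equation}

\emph{Step 4: a tracial model.} The elements of $\mathcal M$ that commute with $h$ form a von Neumann algebra $\mathcal N$. It has the faithful finite trace $\tau(z)=\tr(zh)$, with $\tau(E_i)=1$. For Hermitian $z\in\mathcal N$ the elements $z_+h$ and $z_-h$ are positive and orthogonal, so $\|zh\|=\tau|z|$.

The map $z\mapsto zh$ is injective and the $u^j$ span $\mathbb R^3$. By (\ref{eq:units}) we have $y(u)=Z(u)h$ for a linear map $Z$ into the Hermitian elements of $\mathcal N$ with zero diagonal blocks. With $\Delta=\sum\delta_iE_i$ this gives
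\begin{equation}\label{eq:tracial}
\|x(\gamma,u)\|=\tau|\Delta+Z(u)| .
\end{equation}
Write the blocks $Z_{ik}=E_iZE_k$ as
\[
Z_{12}(u)=\sqrt{w_1w_2}\,A(u),\quad Z_{23}(u)=\sqrt{w_2w_3}\,B(u),\quad Z_{13}(u)=\sqrt{w_1w_3}\,C(u),
\]
and put $A_r=A(f_r)$, $C_r=C(f_r)$. At $u=u^j$ the elements $A,B,C$ are the matrix units $K^j_{12},K^j_{23},K^j_{13}$.

In particular $A(u^j)A(u^j)^*=E_1$ for all four $j$. The functions $1$, $u_1u_2$, $u_1u_3$, $u_2u_3$ are linearly independent on these four points, so
\begin{equation}\label{eq:anti}
\sum_rA_rA_r^*=3E_1,\qquad A_rA_s^*=-A_sA_r^*\quad(r\ne s).
\end{equation}
The same relations hold for the $C_r$. Furthermore $B(u^j)=A(u^j)^*C(u^j)$ and $\sum_jB(u^j)=0$. Summing over $j$ gives
\begin{equation}\label{eq:sumzero}
\sum_rA_r^*C_r=0 .
\end{equation}

\emph{Step 5: the fourth order term.} Fix $r$ and write $Z=Z(f_r)$. Let $-1<\gamma<0$, so that $\delta_1>0$ and $\delta_2,\delta_3<0$. For small $t$ the operator $\Delta+tZ$ is invertible, and
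\[
\frac{d}{dt}\tau|\Delta+tZ|=\tau\bigl(\operatorname{sign}(\Delta+tZ)Z\bigr).
\]
The sign equals $2\Pi-1$, where $\Pi$ is the integral of the resolvent around $\delta_1$, and $\tau(Z)=0$. Expanding the resolvent in powers of $t$, we find that the coefficient of $t^4$ in $\tau|\Delta+tZ|$ is
\begin{equation}\label{eq:fourth}
\frac12\sum_{i,k,l,m}\tau(Z_{ik}Z_{kl}Z_{lm}Z_{mi})\;
\operatorname*{Res}_{z=\delta_1}\frac1{(z-\delta_i)(z-\delta_k)(z-\delta_l)(z-\delta_m)} .
\end{equation}
This is a rational function of $\gamma$. Its poles can only be at $\gamma=1/2$, where $\delta_1=\delta_2$, and at $\gamma=3$, where $\delta_1=\delta_3$.

Cyclically consecutive indices in (\ref{eq:fourth}) must differ, so no index occurs more than twice. A term that involves all three indices has poles of order at most 2, because the two points above are distinct. Terms without the index 1 vanish. The poles of order 3 therefore come only from the alternating terms, which contribute
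\[
-\frac{2w_1^2w_2^2\,\tau\bigl((A_rA_r^*)^2\bigr)}{(\delta_1-\delta_2)^3}
-\frac{2w_1^2w_3^2\,\tau\bigl((C_rC_r^*)^2\bigr)}{(\delta_1-\delta_3)^3}.
\]
By (\ref{eq:tracial}), $\tau|\Delta+tZ|$ equals the norm of the complex matrix $S^{1/2}(\gamma\cdot1+\Lambda+tY_{\mathbb C})S^{1/2}$. The same expansion applies to this matrix, and there both traces equal 1. Comparing the poles of order 3 gives
\[
\tau\bigl((A_rA_r^*)^2\bigr)=\tau\bigl((C_rC_r^*)^2\bigr)=1 .
\]
With (\ref{eq:anti}) we obtain $\sum_r\tau\bigl((A_rA_r^*-E_1)^2\bigr)=3-6+3=0$. Hence $A_rA_r^*=E_1$. Then $A_r^*A_r$ is a subprojection of $E_2$ of trace 1, so it equals $E_2$. In the same way $C_rC_r^*=E_1$ and $C_r^*C_r=E_3$.

\emph{Step 6: associativity.} For $r\ne s$ the element
\[
M_{rs}=A_rA_s^*C_sC_r^*
\]
is a unitary of $E_1\mathcal NE_1$. By the anticommutation relations (\ref{eq:anti}) for $A$ and $C$ we have $M_{rs}=M_{sr}$. Multiply (\ref{eq:sumzero}) by $A_r$ on the left and by $C_r^*$ on the right. For $r=1,2,3$ this gives
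\[
M_{12}+M_{13}=M_{12}+M_{23}=M_{13}+M_{23}=-E_1 .
\]
Thus $M_{12}=-E_1/2$, which is not unitary. This is a contradiction.
\end{IEEEproof}

\subsection{The separating inequality}

\begin{thm}\label{thm:five}
There is an information inequality in five states, with rational coefficients and rational probability vectors, that is valid on every von Neumann algebra and is violated by the states (\ref{eq:states}) of the Albert algebra.
\end{thm}
\begin{IEEEproof}
The profiles of five normal states on von Neumann algebras form a convex set, as one sees by taking weighted direct sums. This set is also closed. Indeed, suppose that the profiles of tuples $(\rho_{i,n})_i$ on $\mathcal M_n$ converge. On the $C^*$-algebra of bounded sequences $(z_n)$ with $z_n\in\mathcal M_n$, define states by $\rho_i(z)=\lim\rho_{i,n}(z_n)$ along a free ultrafilter. Then $\|\sum v_i\rho_i\|=\lim\|\sum v_i\rho_{i,n}\|$, and the $\rho_i$ extend to normal states on the bidual with the same profile. Theorem \ref{thm:rigid} and Proposition \ref{prop:sep} now give the inequality.
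\end{IEEEproof}

The violation cannot be removed by passing to larger Hilbert spaces or to limits of them. In the setting of Beigi and Gohari \cite{BG} it means that an octonionic auxiliary system can outperform every quantum one. Let $X,Y,Z$ be finite random variables, and let a system $F$ be prepared in the state $\rho_x$ when $X=x$. Write $I(F;Y)$ for the Holevo information of the conditional mixtures given $Y$.

\begin{cor}
There are finite random variables $X,Y,Z$, with $X$ uniform on five letters, such that $I(F;Y)-I(F;Z)$ is strictly larger for some $F$ on the Albert algebra than its supremum over all quantum systems. If $X$ has at most four letters, no Jordan algebra gives such an advantage.
\end{cor}
\begin{IEEEproof}
Take the inequality (\ref{eq:ineq}) from Theorem \ref{thm:five} and a small $\epsilon>0$. For each $j\ge1$ with $c_j>0$, let $Y$ have an outcome of probability $\epsilon c_j$ under which $X$ has distribution $p_j$. Let all other outcomes of $Y$ reveal $X$. Define $Z$ in the same way from the numbers $-c_j>0$. Since $\chi$ vanishes at point masses, $I(F;Y)-I(F;Z)=-\epsilon\sum c_j\chi(p_j)$. The last statement follows from Theorem \ref{thm:four}.
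\end{IEEEproof}

A \emph{definite determinantal representation} of a form that is hyperbolic with respect to $e$ expresses it as the determinant of a complex Hermitian linear pencil that is positive definite at $e$. Br\"and\'en \cite{Bra} found the first hyperbolic form of which no power has such a representation. For cubics we obtain the exact number of variables needed.

\begin{cor}
The square of every hyperbolic cubic in at most five variables has a definite determinantal representation. No power of the cubic (\ref{eq:cubic}) in six variables, which is hyperbolic with respect to $d=(1,1,1)$, $u=0$, has one.
\end{cor}
\begin{IEEEproof}
The first claim follows from Theorem \ref{thm:quat} by writing quaternions as complex $2\times2$ matrices. Suppose that the $m$th power of (\ref{eq:cubic}) equals $\det L(d,u)$ for a definite pencil $L$. The cubic has no zeros with $u=0$ and all $d_i>0$, so $L$ is positive definite at $d=(1/w_i)_i$, $u=0$. After a congruence, $L$ is the identity at this point. Then $L(d,u)$ has the eigenvalues of $S^{1/2}(\diag(d)+Y(u))S^{1/2}$, each repeated $m$ times. The pencil $L/m$ thus provides density matrices with the profile of (\ref{eq:states}), contrary to Theorem \ref{thm:rigid}.
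\end{IEEEproof}

\section{Comparison of Jordan algebras}

We finally compare two arbitrary Jordan algebras. The last part of the proof is the familiar argument that a map preserving orthogonality is a weighted Jordan homomorphism, see \cite{Wolff} for $C^*$-algebras.

\begin{thm}\label{thm:compare}
For Jordan algebras $\mathcal A$ and $\mathcal B$ the following conditions are equivalent.
\begin{enumerate}
\item Every information inequality valid on $\mathcal B$ is valid on $\mathcal A$.
\item Every information inequality in $\dim\mathcal A$ states valid on $\mathcal B$ is valid on $\mathcal A$.
\item $\mathcal A$ is isomorphic to a subalgebra of $\mathcal B$.
\end{enumerate}
In particular, two Jordan algebras with the same valid information inequalities are isomorphic.
\end{thm}
\begin{IEEEproof}
Proposition \ref{prop:sub} shows that 3) implies 1), and 1) clearly implies 2). Assume 2), and choose states $\rho_1,\dots,\rho_k$ that form a basis of $\mathcal A$. Each $k$-tuple of states on $\mathcal B$ defines a trace preserving linear map $\Phi:\mathcal A\to\mathcal B$, and these maps form a compact set. By Proposition \ref{prop:sep} the profile of the basis is in the closed convex hull of their profiles. Hence there is a probability measure $\nu$ on this compact set such that
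\[
\|x\|=\int\|\Phi(x)\|\,d\nu(\Phi)\qquad(x\in\mathcal A).
\]
For $x\ge0$ the integrand is continuous and at least $\tr x=\|x\|$, so it equals $\tr x$ on the support of $\nu$. Every $\Phi$ in the support is therefore positive, and hence a contraction. The same integral identity now shows that every such $\Phi$ is an isometry. Fix one of them. By Lemma \ref{lem:orth} it preserves orthogonality of positive elements.

Let $h=\Phi(1)$, let $h^{-1}$ be the inverse of $h$ on its support, and put $\pi(x)=h^{-1}\circ\Phi(x)$. For an idempotent $e$, the element $h$ is the sum of the orthogonal positive elements $\Phi(e)$ and $\Phi(1-e)$. Therefore $\pi(e)$ is the support of $\Phi(e)$. It follows that the linear map $\pi$ sends non-zero orthogonal idempotents to non-zero orthogonal idempotents. By the spectral theorem, $\pi$ is injective and $\pi(x^2)=\pi(x)^2$. Thus $\pi$ is an embedding of Jordan algebras.
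\end{IEEEproof}

\begin{cor}
For a Jordan algebra $\mathcal A$ the following conditions are equivalent.
\begin{enumerate}
\item $\mathcal A$ satisfies every information inequality valid for density matrices of all sizes.
\item $\mathcal A$ satisfies those in five states.
\item $\mathcal A$ has no Albert summand.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
Proposition \ref{prop:sub} shows that 3) implies 1), and Theorem \ref{thm:five} shows that 2) implies 3).
\end{IEEEproof}

\begin{example}
For fixed $n\ge2$ the algebras $H_n(\mathbb R)$, $H_n(\mathbb C)$ and $H_n(\mathbb H)$ satisfy strictly decreasing sets of information inequalities. If $n$ is unrestricted, the three families satisfy the same inequalities, since each algebra embeds in a larger member of the other two families.
\end{example}

\section{Conclusion}

For linear inequalities on the Holevo information, finite dimensional formally real Jordan algebras agree with Hilbert spaces up to four states and disagree from five states on. The entropies of mixtures on a single system therefore suffice to exclude the Albert algebra, and together they determine any of these algebras up to isomorphism. They cannot select the complex numbers unless the size of the system is restricted. Our proof does not give the coefficients of the five-state inequality, and a short explicit form of it remains to be found.

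\end{document}
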